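# Forward-looking persistent excitation beyond the local regime: a threshold of 3n spectral lines for single-input linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive model predictive control that obtains its excitation by tracking a feasible periodic reference, with recursive least squares as the identifier. Local convergence is known when the reference is persistently exciting. For a controllable single-input linear plant of order $n$ with measured state and unknown $(A,B)$, this means $n+1$ spectral lines. We prove that, for almost every such plant, every reference with fewer than $3n$ lines fails away from the true parameter. For each sufficiently long horizon, there is a wrong controllable model at which the noise-free loop can remain forever without being persistently exciting. The bound is exact. For almost every plant, $3n$ lines give convergence up to an error that vanishes with the disturbance bound, provided the horizon is long and the estimates stay in a compact set of stabilizable models. Under the same provisos, $3n+1$ lines suffice for every plant with invertible $A$. If one disturbance margin must serve all long horizons, this number cannot be lowered, and no reference suffices when $A$ is singular.

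*Key words:* adaptive control, model predictive control, persistence of excitation, closed-loop identification, lower bounds

## 1 Introduction

An adaptive model predictive control (MPC) has to generate the data from which its own model is learned. Excitation can be enforced by constraints involving past inputs (Marafioti et al., 2014) or by injected noise (Lu and Cannon, 2022). Köhler (2026) dispenses with it and bounds the cumulative error in tracking a set point. Brüggemann and Bitmead (2020) leave the online problem untouched and place the excitation in a periodic reference computed offline. They show that, for a feasible and persistently exciting (PE) reference, the state and a least squares estimate converge up to the effect of the noise. Their result is local in both the state and the estimate. This paper asks what it costs to remove the locality.

Classical results suggest that the cost might be small. In open loop, an input that is PE of order $n+1$ excites a controllable plant of order $n$ (Green and Moore, 1986; Willems et al., 2005). In model reference adaptive control, the spectrum of the reference decides parameter convergence from every initial estimate (Boyd and Sastry, 1986). Kumar and Praly (1987) give richness conditions for self-tuning trackers, and Gevers et al. (2009) give exact ones for identification under a fixed controller. Sufficient richness also underlies global results for adaptive pole placement (Elliott et al., 1985; Bai and Sastry, 1986). The idea of supplying extra lines to replace those that a filter may cancel comes from this literature, and our bound $3n+1$ is a count of that type.

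On the other hand, certainty equivalence can settle on a wrong model that the resulting data never contradict (Borkar and Varaiya, 1979; Polderman, 1986). We show that in a tracking MPC a PE reference does not rule this out. The reference reaches the plant only through the preview term of the optimizer, and that term is a filter determined by the estimate. At long horizons, a wrong model can place $2n$ zeros of this filter on the reference spectrum and still agree with the plant at $n-1$ further frequencies.

The main contribution is the resulting lower bound and its exactness, for controllable single-input linear plants with all entries of $(A,B)$ unknown. Call a reference *identifying* if the convergence result extends to any bounded set of initial states and any estimates confined to a compact set of stabilizable models, with one disturbance margin for all long horizons (Definition 3). The answer is as follows.

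| Plants | Lines needed to be PE | Lines needed to be identifying |
|---|---|---|
| almost every plant | $n+1$ | exactly $3n$, whatever the frequencies and amplitudes |
| worst case with $\det A\ne0$ | $n+1$ | exactly $3n+1$ |
| every plant with $\det A=0$ | $n+1$ | no number suffices |

These plants satisfy the standing assumptions of Brüggemann and Bitmead, so the lower bounds limit any non-local version of their nonlinear theorem. We know of no earlier lower bound on the richness that this scheme requires beyond persistence of excitation itself.

### Outline

Section 3 computes the preview filter. Section 4 studies *false models*, which at every line either block the reference or agree with the plant.

- 4i) With fewer than $3n$ lines, almost every plant has a false model at every long horizon.
- 4ii) At infinite horizon, $3n$ lines exclude false models for almost every plant, and $3n+1$ lines do so whenever $\det A\neq0$.
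- 4iii) Explicit constructions treat the exceptional plants.

Section 5 turns to the adaptive loop.

- 5i) A false model traps the estimator.
- 5ii) In the absence of false models, the loop converges.

Section 6 combines these results, and Section 7 gives examples in closed form.

## 2 Problem formulation

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k=\Theta\xi_k+w_k,\qquad |w_k|\le\bar w,\tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R$, $\xi_k=(x_k;u_k)$ and unknown $\Theta=[A\ B]$. With $\theta=\operatorname{vec}\Theta$ and regressor $\varphi_k=\xi_k\otimes I_n$, we have $\Theta\xi_k=\varphi_k^\top\theta$. Matrices carry the Frobenius norm unless stated otherwise.

A *model* is any $\hat\Theta=[\hat A\ \hat B]$ of the same size as $\Theta$. The open set of stabilizable models is denoted by $\mathcal S$. The weights $Q=Q^\top>0$ and $R>0$ are fixed, and $W=\operatorname{diag}(Q,R)$.

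**Assumption 1.** The pair $(A,B)$ is controllable. The reference $\xi_r=(x_r;u_r)$ is nonzero, has period $M$, and is feasible, that is, $x_r(k+1)=\Theta\xi_r(k)$. △

This assumption is in force throughout. The *spectral lines* of the reference are the $M$-th roots of unity at which its discrete Fourier transform is nonzero. They form a set $\Omega$, closed under conjugation, with $\ell$ elements. A sinusoid contributes two lines and a constant contributes one.

**Definition 2.** A sequence $\xi_k$ is PE if there are $\alpha,\beta>0$ with $\alpha I\le\sum_{i=j}^{j+M-1}\xi_i\xi_i^\top\le\beta I$ for all sufficiently large $j$. △

The algorithm is that of Brüggemann and Bitmead (2020, Theorem 22). At time $k$, the MPC applies the first input of the minimizer of
$$\sum_{i=0}^{N-1}|\xi_{i|k}-\xi_r(k+i)|_W^2\quad\text{subject to}\quad x_{0|k}=x_k,\quad x_{i+1|k}=\Theta^c_k\,\xi_{i|k}.\tag{2}$$
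The prediction model is $\Theta^c_k=\hat\Theta_0$ for $k<M$ and $\Theta^c_k=\hat\Theta_k$ afterwards. The estimate $\hat\theta_k=\operatorname{vec}\hat\Theta_k$ follows recursive least squares with forgetting, written in information form:
$$H_{k+1}=\lambda H_k+\varphi_kT^{-1}\varphi_k^\top,\qquad \hat\theta_{k+1}=\hat\theta_k+H_{k+1}^{-1}\varphi_kT^{-1}(x_{k+1}-\hat\Theta_k\xi_k).\tag{3}$$
A *tuning* is a choice of $\lambda\in(0,1)$ and of symmetric positive definite $T$ and $H_0$.

**Definition 3.** The reference is *identifying on* a compact set $\mathcal K\subset\mathcal S$ if there is an $N_0$ with the following property. For every tuning and all $c_x,\epsilon>0$, there is a $\bar w>0$ such that, for every $N\ge N_0$, each solution of (1)–(3) with $|x_0|\le c_x$ and $\hat\Theta_k\in\mathcal K$ for all $k$ is PE and satisfies
$$\limsup_{k\to\infty}\big(|\hat\Theta_k-\Theta|+|\xi_k-\xi_r(k)|\big)\le\epsilon .$$
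The reference is *identifying* if this holds for every compact $\mathcal K\subset\mathcal S$. △

The condition $\hat\Theta_k\in\mathcal K$ sets aside the familiar loss of stabilizability in indirect adaptive control. Our counterexamples satisfy it, and Corollary 16 shows how a safeguard removes it in the noise-free case.

**Problem 4.** Determine how many spectral lines make a reference identifying. △

## 3 Preliminaries

### 3.1 Frequency description

Let $e=(0,\dots,0,1)^\top\in\mathbb R^{n+1}$ and $v(z)=(1,z,\dots,z^n)^\top$. Define
$$a(z)=\det(zI-A),\qquad b(z)=\operatorname{adj}(zI-A)B,\qquad g(z)=(b(z);a(z))=Gv(z).$$
The corresponding objects for a model carry hats. The last column of $G$ is $e$, and $[zI-A,\ -B]\,g(z)=0$.

By the controller canonical form, $\hat\Theta\mapsto\hat G$ is a homeomorphism from the controllable models onto the invertible matrices with last column $e$. In particular, the values of $g$ at up to $n+1$ distinct points are linearly independent.

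For any model and any gain $K$, put $F=\hat A+\hat BK$ and $\chi(z)=\det(zI-F)$. Then
$$\chi=\hat a-K\hat b,\qquad (zI-F)\hat b=\chi\hat B.\tag{4}$$
Let $\hat\Theta\in\mathcal S$ and $|\zeta|=1$. Taking $K$ stabilizing in (4) shows that $\hat g(\zeta)\neq0$. By the Hautus test, $\hat g(\zeta)$ therefore spans the kernel of $[\zeta I-\hat A,\ -\hat B]$.

It follows that the feasible periodic references are exactly the sequences
$$\xi_r(k)=\sum_{\zeta\in\Omega}c_\zeta\,g(\zeta)\zeta^k,\qquad c_{\bar\zeta}=\bar c_\zeta\ne0.\tag{5}$$
The Gramian over one period is $M\sum_\zeta|c_\zeta|^2g(\zeta)g(\zeta)^*$. Hence the reference is PE if and only if $\ell\ge n+1$.

The central object of the paper is the *pairing* of a model with the plant,
$$\pi(z)=\hat g(1/z)^\top Wg(z).\tag{6}$$
For every model, $z^n\pi(z)$ is a real polynomial of degree at most $2n$, with constant term $Ra(0)=(-1)^nR\det A$. If $\pi$ vanishes on a set $Z$ of $2n$ nonzero points, it must therefore equal
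$$\pi_Z(z)=Ra(0)\,z^{-n}\prod_{\zeta\in Z}(1-z/\zeta).\tag{7}$$
For $\hat\Theta=\Theta$, the pairing is positive on the unit circle.

### 3.2 The preview filter

For a given model and $|\zeta|=1$, start from $X_0=0$ and $q_0=0$, and define for $j\geq1$
$$\begin{aligned}
s_j&=R+\hat B^\top X_{j-1}\hat B, & K_j&=-\hat B^\top X_{j-1}\hat A/s_j,\\
F_j&=\hat A+\hat BK_j, & X_j&=Q+K_j^\top RK_j+F_j^\top X_{j-1}F_j,\\
q_j&=Qb(\zeta)+K_j^\top Ra(\zeta)+\zeta F_j^\top q_{j-1},\quad & \gamma_j(\zeta)&=\big(Ra(\zeta)+\zeta\hat B^\top q_{j-1}\big)/s_j .
\end{aligned}\tag{8}$$
Let $\chi_j(z)=\det(zI-F_j)$, and regard $\bar{\mathbb N}=\{1,2,\dots,\infty\}$ as a compact space.

We use the following standard facts (Lancaster and Rodman, 1995). On $\mathcal S$, the matrices $X_j$ increase to the stabilizing solution $X_\infty$ of the algebraic Riccati equation. This solution is continuous in the model, and $F_\infty$ is Schur.

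**Lemma 5.** The MPC with horizon $N$ and model $\hat\Theta$ applies
$$u_k=K_Nx_k+r_N(k),\qquad r_N(k)=\sum_{\zeta\in\Omega}c_\zeta\gamma_N(\zeta)\zeta^k.\tag{9}$$
The quantities $K_N$ and $\gamma_N(\zeta)$ extend to continuous functions of $(N,\hat\Theta)\in\bar{\mathbb N}\times\mathcal S$, and
$$\gamma_\infty(\zeta)=\frac{\pi(\zeta)}{s_\infty\,\chi_\infty(1/\zeta)}.\tag{10}$$
For $\hat\Theta=\Theta$, (9) reads $u_k=u_r(k)+K_N(x_k-x_r(k))$. △

**Proof.** By dynamic programming, the optimal cost at time $k$ with $j$ stages to go is
$$x^\top X_jx-2x^\top\sum_\zeta c_\zeta q_j\zeta^k$$
plus a term independent of $x$, and the minimizing input is $K_jx+r_j(k)$. This gives (9). If $\hat\Theta=\Theta$ and $x_k=x_r(k)$, the reference has zero cost, which gives the last claim.

By Dini's theorem, $X_j\to X_\infty$ locally uniformly on $\mathcal S$. The same then holds for $s_j$, $K_j$ and $F_j$. Near any given model, there is one norm in which $F_j^\top$ is a uniform contraction for all large $j$. Hence $q_j$ converges locally uniformly to
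$$q_\infty=(I-\zeta F_\infty^\top)^{-1}\big(Qb(\zeta)+K_\infty^\top Ra(\zeta)\big),$$
which proves continuity.

Finally, (4) gives $\zeta\hat B^\top(I-\zeta F_\infty^\top)^{-1}=\hat b(1/\zeta)^\top/\chi_\infty(1/\zeta)$. Insert this into the formula for $\gamma_\infty$ and use $\chi_\infty+K_\infty\hat b=\hat a$ to obtain (10). □

We use (9) to define the control law for $N=\infty$ as well.

**Remark 6.** On the unit circle, $\pi(\zeta)=\hat g(\zeta)^*Wg(\zeta)$. The infinite-horizon controller thus ignores a line exactly when the model's sinusoidal trajectory at that frequency is $W$-orthogonal to the plant's. Equivalently, the weighted frequency responses are at the maximal chordal distance, the pointwise quantity behind the $\nu$-gap of Vinnicombe (1993). △

### 3.3 Recursive least squares with forgetting factor

The next lemma collects standard properties; compare Johnstone et al. (1982). Put $\tilde\theta_k=\theta-\hat\theta_k$ and $V_k=\tilde\theta_k^\top H_k\tilde\theta_k$.

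**Lemma 7.** The following hold for any input sequence.

(a) If $\sum_{i=k-h}^{k-1}\xi_i\xi_i^\top\ge\alpha I$, then $|\tilde\theta_k|^2\le C(\lambda^kV_0+\bar w^2)$, where $C$ depends only on $\alpha$, $h$, $\lambda$ and $T$.

(b) If $w\equiv0$, then $\hat\Theta_k$ converges and $(\hat\Theta_{k+1}-\Theta)\xi_k\to0$. △

**Proof.** From (3),
$$H_{k+1}\tilde\theta_{k+1}=\lambda H_k\tilde\theta_k-\varphi_kT^{-1}w_k .$$
Multiply by $\tilde\theta_{k+1}^\top$ and apply the Cauchy–Schwarz inequality. This yields $V_{k+1}\le V_{k+1}^{1/2}(\lambda V_k+|w_k|_{T^{-1}}^2)^{1/2}$, and so
$$V_k\le\lambda^kV_0+|T^{-1}|\,\bar w^2/(1-\lambda).$$
The hypothesis of (a) implies $H_k\ge\lambda^h\alpha|T|^{-1}I$, which proves (a).

If $w\equiv0$, then $\tilde\theta_k=(\lambda^{-k}H_k)^{-1}H_0\tilde\theta_0$. The matrices $\lambda^{-k}H_k$ are nondecreasing, so their inverses converge. Moreover, $|\varphi_k^\top\tilde\theta_{k+1}|^2_{T^{-1}}\le V_{k+1}\to0$. □

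## 4 False models

Let $\hat\Theta\in\mathcal S$ and $N\in\bar{\mathbb N}$. We say that the model *blocks* $\zeta$ if $\gamma_N(\zeta)=0$, and that it *matches* $\zeta$ if $(\hat\Theta-\Theta)g(\zeta)=0$.

Matching says that the kernels spanned by $g(\zeta)$ and $\hat g(\zeta)$ coincide. It is therefore equivalent to $\hat g(\zeta)$ being a multiple of $g(\zeta)$, and also to $(\hat\Theta-\Theta)\hat g(\zeta)=0$. A model other than $\Theta$ matches at most $n$ lines.

**Definition 8.** A model $\hat\Theta\in\mathcal S\setminus\{\Theta\}$ is *$N$-false* if $F_N$ is Schur and every line of the reference is blocked or matched. △

If $F_N$ is Schur, the model in closed loop with its own MPC has a unique periodic solution. By (4), this *periodic response* is
$$\xi^\circ_k=\sum_{\zeta\in\Omega}c_\zeta\frac{\gamma_N(\zeta)}{\chi_N(\zeta)}\,\hat g(\zeta)\zeta^k.\tag{11}$$
Consequently,
$$(\hat\Theta-\Theta)\xi^\circ_k=0\ \text{ for all }k\quad\Longleftrightarrow\quad\hat\Theta=\Theta\ \text{ or }\ \hat\Theta\text{ is }N\text{-false}.\tag{12}$$

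To prove statements about almost every plant, we will evaluate rational functions of $\Theta$ at one *test plant*. It is the controllable plant with $G=\operatorname{diag}(R^{1/2}Q^{-1/2},1)$. For this plant,
$$G^\top WG=RI,\qquad a(z)=z^n,\qquad \pi_Z\equiv0\ \text{ for every }Z.\tag{13}$$
We also write $\kappa(\sigma)=g(\sigma)^\top Wg(1/\sigma)$. At the test plant, $\kappa\equiv R(n+1)$.

### 4.1 Fewer than 3n lines

**Lemma 9.** There is a Lebesgue null set of plants outside which the following holds. For every reference with $\ell\le3n-1$ and every sufficiently large $N\in\bar{\mathbb N}$, there is a controllable $N$-false model that blocks at least $\min\{\ell,2n\}$ lines. △

**Proof.** Step I chooses the lines to be blocked. Steps II and III construct a model for $N=\infty$, and Step IV passes to finite horizons.

*Step I.* We choose a set $Z$ of $2n$ roots of unity, closed under conjugation.

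If $\ell\ge2n$, take $Z\subset\Omega$. This is possible because either $\Omega$ contains $n$ nonreal conjugate pairs, or it consists of $n-1$ such pairs together with $\pm1$.

If $\ell<2n$, take $Z\supset\Omega$. To do so, add the missing one of $\pm1$ when $\ell$ is odd, and then add conjugate pairs.

In both cases $\Omega\setminus Z$ has at most $n-1$ elements. Complete it with points from $\{2,3,\dots\}$ to a set $Y$ of exactly $n-1$ elements. Then $Y$ is closed under conjugation, $\Omega\subset Y\cup Z$, and $1/\sigma\notin Z$ for all $\sigma\in Y$. Only countably many pairs $(Y,Z)$ arise, so it suffices to exclude a null set for each.

*Step II.* Let $\mathcal P$ be the set of controllable plants with $\kappa(\sigma)\ne0$ for all $\sigma\in Y$. It contains the test plant and is the complement of the zero set of a polynomial. Its complement is therefore null.

Let $p(z)=\prod_{\sigma\in Y}(z-\sigma)$, and let $L_\sigma$ be the Lagrange polynomials of $Y$. For $\Theta\in\mathcal P$, consider
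$$\hat g(z)=p(z)(ze+d)+\sum_{\sigma\in Y}\mu_\sigma L_\sigma(z)g(\sigma),\qquad d\in\mathbb R^{n+1},\quad\mu_{\bar\sigma}=\bar\mu_\sigma.\tag{14}$$
This is a family with $2n$ real parameters. Each member is a real vector polynomial of degree $n$ with leading coefficient $e$, and satisfies $\hat g(\sigma)=\mu_\sigma g(\sigma)$ on $Y$.

The map $(d,\mu)\mapsto\pi$ given by (6) is affine. It takes values in the $2n$-dimensional affine space of real Laurent polynomials with powers $z^{-n},\dots,z^n$ and lowest coefficient $Ra(0)$. We claim that it is injective. Suppose that
$$p(1/z)\,d^\top Wg(z)+\sum_{\sigma\in Y}\mu_\sigma L_\sigma(1/z)\,g(\sigma)^\top Wg(z)\equiv0 .$$
Setting $z=1/\sigma$ gives $\mu_\sigma\kappa(\sigma)=0$, so $\mu=0$. Then $d^\top WG=0$, so $d=0$.

The map is thus bijective, and exactly one $(d,\mu)$ gives $\pi=\pi_Z$. By Cramer's rule, this solution is a rational function of $\Theta$, defined on all of $\mathcal P$. Evaluating (6) at $1/\sigma$ shows that
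$$\mu_\sigma=\pi_Z(1/\sigma)/\kappa(\sigma).\tag{15}$$

*Step III.* We show that this $\hat g$ belongs to a controllable model for almost every plant. We may assume $\det A\neq0$. Then every $\mu_\sigma$ is nonzero, by (7), (15) and Step I.

Let $\eta_0$ be the vector with $\eta_0^\top g(z)=p(z)$, and suppose that $\eta^\top\hat G=0$. The leading coefficient of $\hat g$ gives $\eta^\top e=0$, and its values on $Y$ give $\eta^\top g(\sigma)=0$. Hence $\eta^\top g$ has degree at most $n-1$ and vanishes on $Y$, so $\eta=t\eta_0$ for a scalar $t$. Now (14) gives
$$0=\eta^\top\hat g(z)=t\,(\eta_0^\top d)\,p(z).$$
It follows that $\hat G$ is invertible whenever $\eta_0^\top d\ne0$.

The scalar $\eta_0^\top d$ is a rational function of $\Theta$ defined on $\mathcal P$. At the test plant, (13) and (15) give $\mu=0$, and the equation $\pi\equiv0$ becomes $d^\top Wg(z)=-Rz^{n-1}$. By (13), $-d$ is then the coefficient of $z^{n-1}$ in $g$. Since $p$ is monic of degree $n-1$, we get $\eta_0^\top d=-1$. The rational function is therefore not identically zero, and it vanishes only on a null set.

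Outside that set, $\hat g$ defines a controllable model $\Theta_*$. This model matches $\Omega\setminus Z$ and, by (10), blocks $Z$. It differs from $\Theta$ because its pairing vanishes on the unit circle. Hence it is $\infty$-false.

*Step IV.* By Step II and polynomial interpolation, $y=(\pi(\zeta))_{\zeta\in Z}$ is a system of affine coordinates on the family (14). It ranges over the $2n$-dimensional real space of conjugate-symmetric vectors, and $y=0$ corresponds to $\Theta_*$.

Choose a closed ball about $y=0$ on which all members define controllable models different from $\Theta$. All of these models match $\Omega\setminus Z$. On the ball, define the continuous, conjugate-symmetric map
$$\Psi_N(y)=\big(s_\infty\,\chi_\infty(1/\zeta)\,\gamma_N(\zeta)\big)_{\zeta\in Z},$$
where all quantities are those of the model with coordinates $y$.

By Lemma 5, $\Psi_N(y)\to y$ uniformly. For large $N$, the map $y\mapsto y-\Psi_N(y)$ therefore sends the ball into itself. Brouwer's theorem gives a fixed point, which is a model that blocks $Z$ at horizon $N$. For large $N$, the matrix $F_N$ is also Schur throughout the ball, so this model is $N$-false. □

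### 4.2 At least 3n lines

**Lemma 10.** (a) If $\det A\ne0$, then at $N=\infty$ every model in $\mathcal S$ blocks at most $2n$ lines. In particular, there is no $\infty$-false model if $\ell\ge3n+1$.

(b) Outside a Lebesgue null set of plants, no reference with $\ell\geq3n$ has an $\infty$-false model. △

**Proof.** If $\det A\neq0$, then $z^n\pi(z)$ is a nonzero polynomial of degree at most $2n$. A wrong model matches at most $n$ lines, so (a) follows from (10).

For (b), it remains to treat $\det A\ne0$ and $\ell=3n$. An $\infty$-false model must then split $\Omega$ into a set $Y$ of $n$ matched lines and a set $Z$ of $2n$ blocked lines. Thus $\pi=\pi_Z$, and $\hat g(\sigma)=\mu_\sigma g(\sigma)$ on $Y$ with $\mu_\sigma$ as in (15). Here $\kappa(\sigma)>0$ for every controllable plant, because $|\sigma|=1$.

Define $p$ and $L_\sigma$ from this $Y$ as before. The polynomial $\hat g-pe$ has degree at most $n-1$, so it equals $\sum_\sigma\mu_\sigma L_\sigma g(\sigma)$. Substitution into (6) gives
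$$R\,p(1/z)\,a(z)+\sum_{\sigma\in Y}\frac{\pi_Z(1/\sigma)}{\kappa(\sigma)}L_\sigma(1/z)\,g(\sigma)^\top Wg(z)-\pi_Z(z)\equiv0 .$$
The coefficients on the left are rational functions of $\Theta$ alone, defined at every controllable plant. At the test plant, the left side is $Rz^np(1/z)\not\equiv0$. The identity therefore holds only on a null set. Taking the union over the countably many pairs $(Y,Z)$ proves (b). □

### 4.3 Exceptional plants

**Lemma 11.** (a) For all $n$, $Q$ and $R$, there is a controllable plant with $\det A\ne0$ for which every reference of period $3n$ has a controllable $\infty$-false model.

(b) For every controllable plant with $\det A=0$, there is a controllable model that blocks the whole unit circle at $N=\infty$. It is $\infty$-false for every reference. △

**Proof.** (a) Take the plant with
$$a(z)=z^n-1,\qquad b(z)=R^{1/2}Q^{-1/2}(1,z,\dots,z^{n-1})^\top,$$
and the model $\hat\Theta=[A,\ -\tfrac3nB]$. Since $b(1/z)^\top Qb(z)=Rn$, we obtain
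$$\pi(z)=-3R+R(z^{-n}-1)(z^n-1)=-R\,(z^n+1+z^{-n}).$$
Let $\zeta^{3n}=1$. If $\zeta^n\ne1$, then $\pi(\zeta)=0$ and $\zeta$ is blocked. If $\zeta^n=1$, then $\hat g(\zeta)=-\frac3ng(\zeta)$ and $\zeta$ is matched.

(b) Write $a(z)=\sum_{j=0}^na_jz^j$, where $a_0=0$ and $a_n=1$. Define a matrix $E$ with indices $0,\dots,n$ by
$$E_{nj}=a_j\ \ (0\le j\le n),\qquad E_{ii}=-\tfrac1n\ \ (0\le i<n),\qquad E_{n-j,0}=-a_j\ \ (1\le j<n),$$
with all other entries zero. This matrix is lower triangular and invertible, and each of its diagonals sums to zero.

Define $\hat G$ by $\hat G^\top WG=RE$. The last row of $RE$ is $e^\top WG$, so the last column of $\hat G$ is $e$. Since $\hat G$ is invertible, it defines a controllable model. Its pairing is $\pi(z)=R\sum_{i,j}E_{ij}z^{j-i}\equiv0$. In particular, the model differs from $\Theta$. □

## 5 The adaptive loop and its false models

### 5.1 Trapped solutions

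**Lemma 12.** Let $\Theta_f$ be $N_f$-false, where $N_f\in\bar{\mathbb N}$, and let $\xi^\circ=(x^\circ;u^\circ)$ be its periodic response. The following hold for every tuning.

(a) If $(x_0,\hat\Theta_0,N)=(x_0^\circ,\Theta_f,N_f)$ and $w\equiv0$, then $\hat\Theta_k=\Theta_f$ and $\xi_k=\xi_k^\circ$ for all $k$. This solution is not PE and contains none of the blocked lines.

(b) For every $\bar w>0$, the point $(x_0^\circ,\Theta_f,N_f)$ has a neighborhood in $\mathbb R^n\times\mathcal S\times\bar{\mathbb N}$ with the following property. For each $(x_0,\hat\Theta_0,N)$ in it, some disturbance with $|w_k|\le\bar w$ keeps $\hat\Theta_k=\hat\Theta_0$ for all $k$. △

**Proof.** Choose $w_k=(\hat\Theta_0-\Theta)\xi_k$. Then $x_{k+1}=\hat\Theta_0\xi_k$, so the prediction error in (3) is zero and the estimate never moves. The loop is that of the model $\hat\Theta_0$ under its own MPC.

In case (a), this gives $\xi=\xi^\circ$. By (12), the chosen disturbance is identically zero, and $\xi^\circ$ lies in the proper subspace $\ker(\Theta_f-\Theta)$. The blocked lines are absent by (11).

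For (b), the solution is the periodic response of $(\hat\Theta_0,N)$ plus a transient. By Lemma 5, the response is continuous in $(\hat\Theta_0,N)$, and $F_N$ is a uniform contraction in a fixed norm near $(\Theta_f,N_f)$. As the data tend to $(x^\circ_0,\Theta_f,N_f)$, we therefore have $\sup_k|\xi_k-\xi_k^\circ|\to0$. By (12), also $\sup_k|w_k|\to0$. □

The proof uses only that the estimator does not move when the prediction error is zero. It applies equally to gradient and least-mean-square updates.

### 5.2 Limits of noise-free solutions

**Lemma 13.** Let $w\equiv0$ and $N\in\bar{\mathbb N}$. Suppose that $\hat\Theta_k$ and the prediction models $\Theta_k^c$ converge to the same $\hat\Theta_\infty\in\mathcal S$, and that $F_N$ is Schur for this model. Then either $\hat\Theta_\infty$ is $N$-false, or $\hat\Theta_\infty=\Theta$ and $\xi_k-\xi_r(k)\to0$. △

**Proof.** Lemma 7(b) gives $x_{k+1}=\hat\Theta_{k+1}\xi_k+o(1)$. Inserting (9) and using Lemma 5, we obtain
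$$x_{k+1}=\big(F_N+o(1)\big)x_k+\hat B_\infty r_N(k)+o(1),$$
where $F_N$ and $r_N$ belong to $\hat\Theta_\infty$, and each $o(1)$ denotes a sequence tending to zero.

Since $F_N$ is Schur, $x_k$ is bounded, and $\xi_k-\xi_k^\circ\to0$ for the periodic response of $\hat\Theta_\infty$. Lemma 7(b) now gives $(\hat\Theta_\infty-\Theta)\xi^\circ_k\to0$. By periodicity, this sequence is identically zero, and (12) applies. If $\hat\Theta_\infty=\Theta$, then $\xi^\circ=\xi_r$ by Lemma 5. □

### 5.3 Convergence under bounded noise

**Proposition 14.** Let $\ell\ge n+1$. The reference is identifying on a compact set $\mathcal K\subset\mathcal S$ if and only if $\mathcal K$ contains no $\infty$-false model. △

**Proof.** Suppose that $\Theta_f\in\mathcal K$ is $\infty$-false. For any $\bar w>0$ and all large $N$, Lemma 12(b) gives a solution with $x_0=x_0^\circ$ and $\hat\Theta_k\equiv\Theta_f$. This violates Definition 3 for $\epsilon<|\Theta_f-\Theta|$.

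For the converse, we may add $\Theta$ to $\mathcal K$. Step I selects the horizon, Step II finds an invariant regime, and Step III shows that every solution enters it.

*Step I.* We claim that $\mathcal K$ contains no $N$-false model for large $N$. Otherwise, there are $N_j\to\infty$ and $N_j$-false models $\Theta_j\to\Theta_*\in\mathcal K$. By Lemma 5, $\Theta_*$ blocks or matches every line at $N=\infty$, so $\Theta_*=\Theta$. But $\Theta$ blocks no line. For large $j$, the model $\Theta_j$ therefore blocks none either, and must match all $\ell\ge n+1$ lines. This contradicts $\Theta_j\ne\Theta$.

Using Lemma 5 again, choose $N_0$, a norm $\|\cdot\|$ and $\rho<1$ such that, for all $N\in[N_0,\infty]$:

- $\mathcal K$ contains no $N$-false model;
- $F_N$ is Schur on $\mathcal K$;
- $\|F_N(\Theta)\|\le\rho$.

*Step II.* Fix a tuning, $c_x$ and $\epsilon$, and let $\delta x_k=x_k-x_r(k)$. For $k\ge M$, Lemma 5 gives
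$$u_k-u_r(k)=K_N(\Theta)\,\delta x_k+\nu_k,\qquad \delta x_{k+1}=F_N(\Theta)\,\delta x_k+B\nu_k+w_k,$$
where $|\nu_k|\le\omega(|\tilde\theta_k|)(1+|x_k|)$. By uniform continuity on $[N_0,\infty]\times\mathcal K$, the function $\omega$ can be taken independent of $N$, with $\omega(t)\to0$ as $t\to0$.

Call a time $k\ge M$ *good* if $\|\delta x_k\|\le\delta_1$ and $|\tilde\theta_k|\le\delta_2$. Choose $\delta_1$ small, and then $\delta_2$ and $\bar w$ small. Since $\rho<1$ and the reference is PE, we can arrange the following for some $\alpha>0$.

- At a good time, $|\tilde\theta_k|+|\xi_k-\xi_r(k)|\le\epsilon$ and $\|\delta x_{k+1}\|\le\delta_1$.
- Over any $M$ consecutive good times, $\sum\xi_i\xi_i^\top\ge\alpha I$.

The value $V_0$ is bounded on $\mathcal K$. By Lemma 7(a), after reducing $\bar w$, there is a $k_1$ such that $|\tilde\theta_k|\le\delta_2$ whenever $k\ge k_1$ and the preceding $M$ times are good. Such a time $k$ is then itself good. By induction, if $M$ consecutive times after $k_1$ are good, all later times are good. The conclusions of Definition 3 then hold.

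*Step III.* It remains to show that, for small $\bar w$, every solution considered in Definition 3 has such a run of good times. Suppose not. Take a sequence of solutions without one, with disturbance bounds tending to zero.

Along a subsequence, $(x_0,\hat\Theta_0,N)$ converges in the compact set $\{|x_0|\le c_x\}\times\mathcal K\times[N_0,\infty]$. Each step of the loop is continuous in its data. The solutions therefore converge, at every fixed time, to a noise-free solution with estimates in $\mathcal K$.

By Lemma 7(b), Lemma 13 and Step I, this limit solution satisfies $\tilde\theta_k\to0$ and $\delta x_k\to0$. It thus has $M$ consecutive times after $k_1$ at which both inequalities defining a good time are strict. These times are good for all late members of the subsequence, a contradiction. □

Once all times are good, Lemma 7(a) also gives the exponential bound $|\tilde\theta_k|^2\le C(\lambda^kV_0+\bar w^2)$.

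## 6 The threshold for periodic adaptive model predictive control

**Theorem 15.** Fix $n\ge1$, $Q>0$ and $R>0$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{n\times(n+1)}$ such that the following hold for the loop (1)–(3) under Assumption 1.

(i) If $\Theta\notin\mathcal N$, a reference is identifying if and only if $\ell\ge3n$.

(ii) Let $\Theta\notin\mathcal N$ and $\ell<3n$. For every sufficiently large finite $N$ and every tuning, there is a noise-free solution whose estimate is constant, controllable and wrong. This solution is not PE and lacks at least $\min\{\ell,2n\}$ of the reference lines. Moreover, for every $\bar w>0$, there is a nonempty open set of initial data $(x_0,\hat\Theta_0)$ from each of which some disturbance with $|w_k|\leq\bar w$ holds the estimate at its wrong initial value forever.

(iii) If $\det A\ne0$, every reference with $\ell\ge3n+1$ is identifying. There is a plant with $\det A\ne0$ and a reference with $\ell=3n$ that is not identifying.

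(iv) If $\det A=0$, no reference is identifying. △

**Proof.** Let $\mathcal N$ be the union of the null sets in Lemmas 9 and 10. The first paragraph of the proof of Proposition 14 does not use $\ell\ge n+1$. It shows that any $\infty$-false model prevents a reference from being identifying.

Lemmas 9 and 11 then give the negative statements in (i), (iii) and (iv). For (iii), take all $3n$ coefficients in (5) nonzero. The positive statements follow from Lemma 10 and Proposition 14. Statement (ii) follows from Lemmas 9 and 12. □

For almost every plant, the shortest period of an identifying reference is thus $3n$, whereas period $n+1$ suffices for a PE reference.

The negative statements differ in strength. In (ii), the failure occurs at each long finite horizon with no disturbance at all. In (iii) and (iv), we prove that the disturbance needed to cause failure tends to zero as the horizon grows. We do not claim that a false model attracts an open set of noise-free solutions.

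With $3n+1$ lines and no noise, a simple safeguard removes the hypothesis on the estimates.

**Corollary 16.** Let $\det A\ne0$, $\ell\ge3n+1$ and $w\equiv0$. Let $\mathcal K\subset\mathcal S$ be compact, with $\Theta$ in its interior. In (2), let $\Theta^c_k$ be the most recent estimate that lies in $\mathcal K$. Then there is an $N_0$ such that, for all $N\ge N_0$, every tuning, every $x_0\in\mathbb R^n$ and every $\hat\Theta_0\in\mathcal K$,
$$\hat\Theta_k\to\Theta,\qquad\xi_k-\xi_r(k)\to0.\qquad\triangle$$

**Proof.** By Lemma 10(a), Lemma 5 and compactness, we can choose $N_0$ such that, for $N\ge N_0$, each model in $\mathcal K$ has $F_N$ Schur and blocks at most $2n$ lines. In particular, $\mathcal K$ contains no $N$-false model.

The estimates converge by Lemma 7(b). If infinitely many lie in $\mathcal K$, then $\Theta_k^c$ has the same limit, and Lemma 13 gives the result.

Otherwise, the controller is eventually a fixed law $u_k=Kx_k+r_N(k)$. Write $\det(zI-A-BK)=\sum_{i=0}^n\beta_iz^i$. Applying (4) to the plant, with $z$ as the forward shift, gives for large $k$
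$$\sum_{i=0}^n\beta_i\,\xi_{k+i}=\sum_{\zeta\in\Omega}c_\zeta\gamma_N(\zeta)g(\zeta)\zeta^k .$$
The right side has at least $n+1$ lines, so its Gramian over a period is at least $\alpha I$ for some $\alpha>0$. Hence, for all large $j$,
$$\sum_{k=j}^{j+M+n-1}\xi_k\xi_k^\top\ge\alpha\Big(\sum_i|\beta_i|\Big)^{-2}I,$$
whether or not the loop is stable. Lemma 7(a) gives $\hat\Theta_k\to\Theta$. The estimates then return to $\mathcal K$, a contradiction. □

## 7 Examples

### 7.1 A sinusoid removed by a horizon of three

Let $x_{k+1}=\frac12x_k+u_k$, with $Q=9$, $R=8$ and $N=3$. Take a sinusoidal reference of period four, so that $\Omega=\{i,-i\}$ and the reference is PE. For the model $\hat A=17/36$, $\hat B=-1$, the recursion (8) gives
$$K_2=\tfrac14,\qquad F_2=\tfrac29,\qquad q_2=8+4\zeta,\qquad F_3=\tfrac4{19},\qquad s_3\gamma_3(\zeta)=-4(1+\zeta^2).$$
Both lines are blocked. From $x_0=0$, the noise-free loop stays at rest and learns nothing, whatever the amplitude of the reference. Every model on the segment between this one and the plant is open-loop stable, so loss of stabilizability plays no part.

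### 7.2 A second-order plant with five lines

Let $Q=I$ and $R=1$, and consider
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \hat A=\frac1{33}\begin{bmatrix}-16&-39\\39&27\end{bmatrix},\quad\hat B=\begin{bmatrix}4/3\\-1/2\end{bmatrix}.$$
Then $g(z)=(1,\ z,\ z^2+1)^\top$ and $\hat g(z)=(\frac43z-\frac12,\ \frac43-\frac12z,\ z^2-\frac13z+1)^\top$. Consequently,
$$\pi(z)=z^{-2}+z^{-1}+1+z+z^2,\qquad\hat g(1)=\tfrac56\,g(1).$$
This controllable model matches the constant line and, at $N=\infty$, blocks the other four fifth roots of unity. Step IV of Lemma 9 supplies a nearby false model for each long finite horizon. Every reference of period five therefore fails, although three lines already make a reference PE. By Theorem 15(iii), any seven lines suffice.

### 7.3 A plant for which no reference is enough

Let $x_{k+1}=u_k$ and $Q=R=1$, and take the model $\hat A=0$, $\hat B=-1$. Then (8) gives $K_N=0$ and $\gamma_N\equiv0$ for every $N\ge2$. The MPC applies $u_k=0$ for every feasible reference. For this plant, the failure in Theorem 15(iv) is exact at all these horizons.

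## 8 Conclusion

Persistence of excitation of the reference is the right condition near the true parameter, but it is not enough elsewhere. For almost every single-input linear plant, convergence in the sense of Definition 3 requires exactly $3n$ spectral lines instead of $n+1$. The worst case for invertible $A$ is $3n+1$, and no reference suffices for singular $A$. The obstruction is that the preview term of a wrong model can remove the very lines that would expose it.

The analysis assumes an unconstrained problem and a reference fixed offline. The exact threshold for several inputs remains open. The mechanism also gives a reason to recompute the reference online, as Brüggemann and Bitmead propose for future work. A reference that is feasible for the current model is paired with that model itself, so none of its lines is blocked at infinite horizon.
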